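\documentclass[11pt]{article}
\usepackage[a4paper,margin=27mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\LTL}{\mathrm{LTL}}
\newcommand{\X}{\mathsf{X}}
\newcommand{\F}{\mathsf{F}}
\newcommand{\G}{\mathsf{G}}
\newcommand{\U}{\mathbin{\mathsf{U}}}
\newcommand{\true}{\mathit{tt}}
\newcommand{\al}{\mathrm{alph}}
\newcommand{\Inf}{\mathrm{inf}}
\newcommand{\All}{\mathrm{All}}
\newcommand{\now}{\mathit{now}}
\newcommand{\nxt}{\mathit{next}}
\newcommand{\cell}{\mathit{cell}}
\newcommand{\gap}{\mathit{gap}}
\newcommand{\flip}{\mathit{flip}}
\newcommand{\key}{\mathit{key}}
\newcommand{\dm}{{\diamond}}
\newcommand{\EXPSPACE}{\mathsf{EXPSPACE}}

\title{Tight Bounds for Translations into\\ Almost Linear B\"uchi Automata}
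\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Babiak, \v{R}eh\'ak and Strej\v{c}ek proved that the fragment LIO of linear
temporal logic (LTL) has the same expressive power as almost linear B\"uchi
automata (ALBA). They bounded the size of the automaton by a triple
exponential and conjectured a single one. We give a new translation that turns
a LIO formula with $m$ distinct temporal subformulae into an ALBA with at most
$(m+4)2^{m-1}+1$ states. When the number of atomic propositions is unbounded,
this is optimal up to a factor $1+o(1)$, even among translations into
unrestricted B\"uchi automata.

We then consider an arbitrary LTL formula together with an LTL assumption, and
ask for an ALBA that agrees with the formula on all words satisfying the
assumption. With unboundedly many propositions, deciding whether one exists is
$\EXPSPACE$-complete. If one exists, we construct one with $2^{2^{O(n)}}$
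states, where $n$ is the number of distinct subformulae. Some formulae need
$2^{2^{\Omega(n)}}$ states, already with two propositions and no assumption.
\end{abstract}

\section{Introduction}

An automata-based LTL model checker translates the negated specification into
a B\"uchi automaton and searches its product with the system. Both the size
and the shape of the automaton affect the cost of this search. With the shape
in mind, Babiak, \v{R}eh\'ak and Strej\v{c}ek~\cite{BRS09} introduced
\emph{almost linear B\"uchi automata} (ALBA), in which all cycles other than
loops lie in terminal components of a simple kind. Their main theorem says
that ALBA define the same languages as an LTL fragment called \emph{LIO}, with
effective translations in both directions. The journal version~\cite{BRS12}
also evaluates the translation experimentally.

We strengthen this theorem in two ways. The first concerns size. The bound
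given in~\cite{BRS09} for the translation of LIO into ALBA is triply
exponential, and the authors conjecture that their automaton is in fact singly
exponential. That particular automaton can be doubly exponential
(Remark~\ref{rem:old}), but a different construction achieves the conjectured
bound. For LIO formulae with $m\ge2$ distinct temporal subformulae and any
number of atomic propositions, we show that the worst-case number of states
lies between
\[
  (m-\lceil\log_2m\rceil-1)\,2^{m-1}\qquad\text{and}\qquad(m+4)\,2^{m-1}+1
\]
(Theorems~\ref{thm:lio} and~\ref{thm:liolow}). The lower bound holds for all
B\"uchi automata, so almost linearity costs asymptotically nothing in the
worst case. To our knowledge, no singly exponential translation of the whole
of LIO into ALBA has been published before.

The second concerns scope. A formula outside LIO may still be equivalent to an
ALBA. Moreover, if the system is known to satisfy an assumption $\eta$, the
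automaton has to be correct only on models of $\eta$. For example, no ALBA is
equivalent to $\G\F(a\wedge\X a)$, but under the assumption
$\G((\neg a\wedge\X a)\Rightarrow\X\X a)$ this formula can be replaced by
$\G\F a$. We give a translation that works for every formula and assumption
for which a suitable ALBA exists. It produces $2^{2^{O(n)}}$ states for $n$
distinct subformulae (Corollary~\ref{cor:ltl}). This is optimal up to the
constant in the top exponent, even with two propositions and no assumption
(Theorem~\ref{thm:low}). With unboundedly many propositions, deciding whether
a suitable ALBA exists is $\EXPSPACE$-complete (Theorem~\ref{thm:cpl}).

\paragraph{Related work}
Our first translation rests on the fact that a formula $\F\psi$ changes its
truth value at most once along a word. This was used by Sistla and
Clarke~\cite{SC85}, and partially ordered automata for related fragments were
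built by Alur and La~Torre~\cite{AL04}. Guessing which subformulae hold in the
limit is also a familiar technique, see~\cite{EKS18}.

Linear automata correspond to the fragment $\Sigma_2$ of first-order logic,
which cannot express the ALBA property $\G\F a$. Pin and Weil~\cite{PW97}
characterized $\Sigma_2$ on finite words, and Boja\'nczyk~\cite{Boj08} and
Diekert and Kufleitner~\cite{DK11} did so on infinite words. Our
condition~(T1) below is a form of the Pin--Weil inequality, and~(T2) is
modelled on openness in the strict alphabetic topology of~\cite{DK11}.

Translation under an assumption is a separation problem. For $\Sigma_2$,
separation was solved by Place and Zeitoun~\cite{PZ14} on finite words and by
Pierron, Place and Zeitoun~\cite{PPZ16} on infinite words. We take the
iteration rule of Section~\ref{sec:ltl} from~\cite{PZ14}. Place and
Zeitoun~\cite{PZ18} also proved that $\Sigma_2$-separation of finite automata
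is $\mathsf{PSPACE}$-complete, and Section~\ref{sec:cpl} adapts their bound on
nested iterations, their encoding of quantifiers and their tagging of words by
runs. What we add is the treatment of ALBA's terminal components and the
matching bounds for LTL. An exponential gap between general and linear
nondeterministic automata on finite words is due to Arrighi et
al.~\cite{Arr21}. Our lower bound needs, in addition, witnesses with short LTL
formulae.

\medskip
Sections~\ref{sec:logic} and~\ref{sec:ba} fix the notation and prove two
pumping properties of ALBA. Section~\ref{sec:lio} treats LIO and
Section~\ref{sec:ltl} treats full LTL. Section~\ref{sec:cpl} determines the
complexity of the decision problem, and Section~\ref{sec:concl} lists open
questions.

\section{Linear temporal logic (LTL)}\label{sec:logic}

LTL formulae are built from $\true$ and atomic propositions by $\neg$, $\vee$,
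$\wedge$ and the temporal operators $\F$, $\G$, $\X$, $\U$. The connectives
$\Rightarrow$ and $\Leftrightarrow$ are abbreviations. The alphabet $\Sigma$
consists of all sets of propositions occurring in the formulae under
consideration. For $u=u(0)u(1)\ldots\in\Sigma^\omega$, let
$u_t=u(t)u(t+1)\ldots$. Then $u\models a$ iff $a\in u(0)$, and
$u\models\X\varphi$ iff $u_1\models\varphi$. Further,
$u\models\varphi\U\psi$ iff some $u_t$ satisfies $\psi$ and all $u_{t'}$ with
$t'<t$ satisfy $\varphi$. Finally, $\F\varphi\equiv\true\U\varphi$ and
$\G\varphi\equiv\neg\F\neg\varphi$.

We write $L(\varphi)$ for the set of models of $\varphi$ and $|\varphi|$ for
its length. Subformulae are always counted without repetition. A subformula is
\emph{temporal} if its top operator is temporal.

The set of letters of a finite word $x$ is $\al(x)$. The set of letters
occurring infinitely often in $u$ is $\Inf(u)$. For nonempty
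$\Gamma\subseteq\Sigma$ we put
$\All(\Gamma)=\{u\in\Gamma^\omega\mid\Inf(u)=\Gamma\}$.

\subsection{The LIO fragment}

Following~\cite{BRS09}, LIO is given by the grammar
\[
 \varphi~::=~\psi~\mid~\varphi\vee\varphi~\mid~\varphi\wedge\varphi~\mid~
 \X\varphi~\mid~\alpha\U\varphi ,
\]
where $\psi$ is any formula whose only temporal operators are $\F$ and $\G$,
and $\alpha$ is any formula without temporal operators.

\section{B\"uchi automata (BA)}\label{sec:ba}

A \emph{B\"uchi automaton} $A$ is a nondeterministic finite automaton with one
initial state. It accepts the set $L(A)$ of infinite words that have a run
visiting accepting states infinitely often. We write $|A|$ for its number of
states and $A_q$ for $A$ started in $q$. A \emph{component} is a maximal set
of mutually reachable states, and it is \emph{terminal} if no transition
leaves it. An LTL formula with $n$ subformulae can be translated, in
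exponential time, into a BA with $2^{O(n)}$ states~\cite{VW94}.

\subsection{Almost linear B\"uchi automata (ALBA)}

\begin{definition}[\cite{BRS09}]
A BA $C$ is an \emph{ALBA} if its non-terminal components are singletons and
each terminal component has a formula
$\rho=\G\alpha_0\wedge\bigwedge_{1\le i\le j}\G\F\alpha_i$, with $j\ge0$ and no
temporal operators in the $\alpha_i$, such that $L(C_q)=L(\rho)$ for all states
$q$ of the component.
\end{definition}

A terminal component without accepting states meets this condition with
$\alpha_0=\neg\true$. The other terminal components we build are of the
following form. Let $\Lambda_0\subseteq\Sigma$ and
$\Lambda_1,\ldots,\Lambda_j\subseteq\Lambda_0$ all be nonempty. Their
\emph{standard component} has states $0,\ldots,j$. Each state $i<j$ loops
under $\Lambda_0$ and moves to $i+1$ under $\Lambda_{i+1}$. The only accepting
state is $j$, and it moves to $0$ under $\Lambda_0$. Every state accepts
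exactly the words of $\Lambda_0^\omega$ with infinitely many letters from each
$\Lambda_i$. In particular, $\All(\Gamma)$ has a standard component with
$|\Gamma|+1$ states.

\subsection{Pumping properties of ALBA}

A state $q$ of $C$ \emph{absorbs} $\Gamma$ if
$\Gamma^*L(C_q)\subseteq L(C_q)$. Every run eventually stays in one component,
which we call its \emph{final} component.

\begin{lemma}\label{lem:run}
Consider an accepting run over $w$ of an ALBA $C$ with $s$ states.
\begin{enumerate}
\item If $w=ux^sv$, then for some $0\le i<s$ the state reached after $ux^i$
  absorbs $\al(x)$.
\item Each state of the final component accepts every word of
  $\All(\Inf(w))$.
\end{enumerate}
\end{lemma}
\begin{proof}
(1) The run changes its component at most $s-1$ times, so some copy of $x$ is
read within one component. Let $q$ be the state before this copy. If the
component is non-terminal, then $q$ loops under all letters of $x$. If it is
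terminal, then all letters of $x$ satisfy $\alpha_0$, and $L(\rho)$ is closed
under prefixing such letters.

(2) A non-terminal final component is an accepting state that loops under all
letters of $\Inf(w)$. If the final component is terminal, a suffix of $w$
satisfies $\rho$. Hence all letters of $\Inf(w)$ satisfy $\alpha_0$, and each
$\alpha_i$ is satisfied by one of them.
\end{proof}

For finite words and $s\ge1$, we write $w\sqsubseteq_sw'$ if $w'$ arises from
$w$ by zero or more steps, each replacing a factor $x^s$ by $x^syx^s$ for some
$y\in\al(x)^*$. This preorder is compatible with concatenation.

\begin{definition}
A language $L\subseteq\Sigma^\omega$ is \emph{tame} if
\begin{enumerate}
\item[(T1)] there is an $s\ge1$ such that $wv\in L$ and $w\sqsubseteq_sw'$
  imply $w'v\in L$, and
\item[(T2)] whenever $ux^\omega\in L$, there is an $N$ with
  $ux^N\All(\al(x))\subseteq L$.
\end{enumerate}
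\end{definition}

\begin{lemma}\label{lem:tame}
The language of every ALBA is tame.
\end{lemma}
\begin{proof}
Let $s$ be the number of states. If $ux^sv$ is accepted, then by
Lemma~\ref{lem:run}(1) we may insert $x^{s-i}yx^i$ after $ux^i$, which gives
$ux^syx^sv$. This proves~(T1). For~(T2), choose $N$ so that an accepting run
over $ux^\omega$ is in its final component after $ux^N$, and apply
Lemma~\ref{lem:run}(2).
\end{proof}

\section{Translation LIO $\rightarrow$ ALBA}\label{sec:lio}

Let $\varphi$ be a LIO formula with $m$ temporal subformulae. We replace each
$\G\psi$ by $\neg\F\neg\psi$, which does not increase $m$. A subformula is
\emph{basic} if it contains neither $\X$ nor $\U$. Note that $\neg$ and $\F$
are applied to basic subformulae only. The automaton will guess the truth
values of the $\F$-subformulae and keep a set of obligations for $\X$ and
$\U$.

Let $\Psi=\{\chi\mid\F\chi\text{ is a subformula of }\varphi\}$. For a letter
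$e$, a set $V\subseteq\Psi$ and a basic subformula $\psi$, we define
$(e,V)\models\psi$ by Boolean evaluation: a proposition $a$ is true iff
$a\in e$, and $\F\chi$ is true iff $\chi\in V$. Put
$\now(e,V)=\{\chi\in\Psi\mid(e,V)\models\chi\}$. A sequence
$V_0,V_1,\ldots\subseteq\Psi$ is \emph{consistent} with a word $u$ if
\begin{itemize}
\item $V_t=V_{t+1}\cup\now(u(t),V_t)$ for all $t$, and
\item each $\chi\in\bigcap_tV_t$ lies in $\now(u(t),V_t)$ for infinitely many
  $t$.
\end{itemize}

\begin{lemma}\label{lem:val}
The only sequence consistent with $u$ is
$V_t=\{\chi\in\Psi\mid u_t\models\F\chi\}$. For this sequence and every basic
$\psi$, we have $(u(t),V_t)\models\psi$ iff $u_t\models\psi$.
\end{lemma}
\begin{proof}
The stated sequence satisfies the equivalence by definition, and it is
consistent by the semantics of $\F$. Conversely, in any consistent sequence we
have $\chi\in V_t$ iff $\chi\in\now(u(t'),V_{t'})$ for some $t'\ge t$. Indeed,
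the sequence is decreasing, and an element of $V_t$ is either dropped at such
a position $t'$ or kept forever. The equivalence now follows by induction on
$\psi$, and its instances $\psi=\F\chi$ determine $V_t$.
\end{proof}

An \emph{obligation} is a subformula $\alpha\U\theta$, or a formula $\theta$
such that $\X\theta$ is a subformula. For fixed $e$ and $V$, we assign to each
subformula $\theta$ a family $\nxt(\theta)=\nxt(\theta,e,V)$ of sets of
obligations. If $\theta$ is basic, the family is $\{\emptyset\}$ when
$(e,V)\models\theta$, and it is empty otherwise. For non-basic formulae we set
\begin{align*}
\nxt(\theta_1\vee\theta_2)&=\nxt(\theta_1)\cup\nxt(\theta_2),\\
\nxt(\theta_1\wedge\theta_2)&=
  \{N_1\cup N_2\mid N_1\in\nxt(\theta_1),\ N_2\in\nxt(\theta_2)\},\\
\nxt(\X\theta)&=\{\{\theta\}\},\\
\nxt(\alpha\U\theta)&=\nxt(\theta)\cup
  \{\{\alpha\U\theta\}\mid(e,V)\models\alpha\}.
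\end{align*}
Induction on $\theta$ gives two facts, in which $V_t$ is as in
Lemma~\ref{lem:val}.
\begin{enumerate}
\item[(N1)] $u_t\models\theta$ iff $u_{t+1}$ satisfies all formulae of some
  $N\in\nxt(\theta,u(t),V_t)$.
\item[(N2)] Each $N\in\nxt(\theta)$ consists of proper subformulae of
  $\theta$, unless $\theta$ is an until formula and $N=\{\theta\}$.
\end{enumerate}

The automaton $C_\varphi$ has three kinds of states.
\begin{itemize}
\item There is a state $(O,V)$ for each set $O$ of obligations and each
  $V\subseteq\Psi$. It moves under $e$ to $(O',V')$ if
  $V=V'\cup\now(e,V)$ and $O'=\bigcup_{\theta\in O}N_\theta$ for some choice
  of sets $N_\theta\in\nxt(\theta,e,V)$.
\item A separate initial state has all the transitions that this rule gives
  for $O=\{\varphi\}$ and arbitrary $V$.
\item For each $V$, consider $\Lambda_0=\{e\mid\now(e,V)\subseteq V\}$ and
  the sets $\{e\in\Lambda_0\mid\chi\in\now(e,V)\}$ for $\chi\in V$. If they
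  are all nonempty, we add their standard component and let $(\emptyset,V)$
  enter it under every letter of $\Lambda_0$.
\end{itemize}
Only the standard components contain accepting states.

\begin{lemma}\label{lem:weight}
Number the obligations so that each comes after its proper subformulae, and
give the $i$-th one weight $2^i$. In a transition from $(O,V)$ to $(O',V')$,
either $N_\theta=\{\theta\}$ for all $\theta\in O$, so that $O'=O$, or the
total weight of $O'$ is smaller than that of $O$.
\end{lemma}
\begin{proof}
Let $\theta$ be the last element of $O$ with $N_\theta\ne\{\theta\}$. By~(N2),
the sets $O$ and $O'$ agree on all obligations after $\theta$, and
$\theta\notin O'$.
\end{proof}

\begin{theorem}\label{thm:lio}
For a LIO formula $\varphi$ with $m$ temporal subformulae, $C_\varphi$ is an
ALBA with at most $(m+4)2^{m-1}+1$ states, and $L(C_\varphi)=L(\varphi)$. It
can be constructed in time $2^{O(|\varphi|)}$.
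\end{theorem}
\begin{proof}
The set $V$ never grows along a transition. Together with
Lemma~\ref{lem:weight}, this shows that each pair $(O,V)$ is a component by
itself. So $C_\varphi$ is an ALBA. There are at most $m-|\Psi|$ obligations
and hence at most $2^m$ pairs. The standard components have at most
$\sum_V(|V|+1)\le(m+2)2^{m-1}$ states. This gives the size bound. The time
bound follows, as there are at most $2^{|\varphi|}$ letters and every family
of sets of obligations has at most $2^m$ members.

An accepting run over $u$ yields pairs $(O_t,V_t)$. Here $O_0=\{\varphi\}$,
and states in the standard component of $V$ are read as $(\emptyset,V)$. The
sequence $(V_t)$ is consistent with $u$, and $O_t$ is eventually empty. By
Lemma~\ref{lem:val}, (N1) and backward induction on $t$, the suffix $u_t$
satisfies all of $O_t$. Thus $u\models\varphi$.

Conversely, let $u\models\varphi$. Take $(V_t)$ from Lemma~\ref{lem:val}, and
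use~(N1) to choose the sets $N_\theta$ so that each $u_t$ satisfies all of
$O_t$. For $\theta=\alpha\U\theta'$, choose $N_\theta$ in $\nxt(\theta')$
whenever $u_t\models\theta'$. By Lemma~\ref{lem:weight}, from some point on
$O_t$ is constant and all choices are $N_\theta=\{\theta\}$. An element of
this constant set would be a true formula $\alpha\U\theta'$ for which
$\theta'$ never holds again. So the set is empty. The sequence $(V_t)$ also
becomes constant, say equal to $V$. By consistency, the standard component of
$V$ exists and accepts the remaining suffix.
\end{proof}

\subsection{Optimality}

\begin{theorem}\label{thm:liolow}
For each $m\ge2$ there is a LIO formula with $m$ temporal subformulae and
$O(m)$ propositions for which every equivalent BA has at least
$(m-\lceil\log_2m\rceil-1)2^{m-1}$ states.
\end{theorem}
\begin{proof}
Let $j=\lceil\log_2m\rceil$ and $h=m-j$. Consider a BA for the formula
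\[
 \bigwedge_{1\le l\le j}\Big(c_l\Rightarrow\G\big(c_l\wedge
 \bigwedge_{1\le i\le h}(b_i\Leftrightarrow\F a_i)\big)\Big).
\]
For nonempty $J\subseteq\{1,\ldots,j\}$ and $V\subseteq\{1,\ldots,h\}$, let
$\Sigma_{J,V}$ consist of the $|V|$ letters
\[
 \{c_l\mid l\in J\}\cup\{b_{i'}\mid i'\in V\}\cup\{a_i\},\qquad i\in V.
\]
A word over $\Sigma_{J,V}$ satisfies the formula iff it lies in
$\All(\Sigma_{J,V})$. So some accepting state is reachable by a nonempty word
over $\Sigma_{J,V}$ and lies on a cycle over $\Sigma_{J,V}$. Fix a shortest
such cycle through this state. It repeats no state and must use every letter
of $\Sigma_{J,V}$, so it has at least $|V|$ states.

Suppose that the cycles for $(J,V)$ and $(J',V')$ share a state. Then the
automaton accepts a word that starts with a letter of $\Sigma_{J,V}$ and
traverses both cycles infinitely often. In this word each $c_l$ with $l\in J$
holds everywhere, so $J\subseteq J'$. Each $a_i$ with $i\in V\cup V'$ holds
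infinitely often, so $b_i$ holds everywhere and $V=V'$. By symmetry, $J=J'$.

The cycles are therefore disjoint. Together they have at least
$(2^j-1)h2^{h-1}=(1-2^{-j})h2^{m-1}\ge(h-1)2^{m-1}$ states.
\end{proof}

With $j=1$ the same formula has length $O(m)$ and needs $(m-1)2^{m-2}$ states.
Hence the worst case in terms of length is $2^{\Theta(|\varphi|)}$.

\begin{remark}\label{rem:old}
The translation of~\cite{BRS09} is not singly exponential, even if only
reachable states are counted. It distributes
$\G\bigvee_{1\le i\le n}(a_i\wedge\G b_i)$ into the $2^n$ conjuncts
$\G(\alpha_I\vee\bigvee_{i\notin I}\G b_i)$, where
$I\subseteq\{1,\ldots,n\}$ and $\alpha_I=\bigvee_{i\in I}a_i$. For each
nonempty proper subset $I$, it may independently put either $\G\alpha_I$ or
some $\G b_i$ into the successor state. So the initial state has at least
$2^{2^n-2}$ successors under the letter containing all propositions.
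\end{remark}

\section{Translation LTL $\rightarrow$ ALBA}\label{sec:ltl}

An automaton $C$ \emph{agrees with $\varphi$ under $\eta$} if
$L(C)\cap L(\eta)=L(\varphi\wedge\eta)$. A language $L$ \emph{separates} a BA
$A$ from a BA $B$ if $L(A)\subseteq L$ and $L\cap L(B)=\emptyset$. If $A$ and
$B$ are automata for $\varphi\wedge\eta$ and $\neg\varphi\wedge\eta$, then $C$
agrees with $\varphi$ under $\eta$ exactly when $L(C)$ separates $A$ from $B$.

We therefore fix arbitrary BA $A$ and $B$, with initial states $p_0$ and
$q_0$, over an alphabet $\Sigma$ with $k$ letters. For $P\subseteq\Sigma^*$,
let $[P]$ be the set of pairs $(q,q')$ such that some word of $P$ leads from
$q$ to $q'$ in $B$. Then $[PP']=[P][P']$, where relations are composed from
left to right. For a relation $T$ and a set $S$ of states of $B$, we write
$ST$ for the image of $S$ under $T$, and $\hat T$ for the unique idempotent
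among the positive powers of $T$.

A \emph{monomial of length $l$} is a product of $l$ languages, each of them a
single letter or a set $\Gamma^*$ with $\Gamma\subseteq\Sigma$. Our aim is to
cover $L(A)$ by languages $P\cdot\All(\Gamma)$ that avoid $L(B)$, where the
monomials $P$ have bounded length.

\subsection{Summaries}

A \emph{summary} is a tuple $(p,p',\Gamma,T)$, where $p,p'$ are states of $A$,
$\Gamma\subseteq\Sigma$, and $T$ is a relation on the states of $B$. We use
two operations.
\begin{itemize}
\item The \emph{product} of $(p,p',\Gamma,T)$ and $(p',p'',\Gamma',T')$ is
  $(p,p'',\Gamma\cup\Gamma',TT')$.
\item The \emph{iteration} of $(p,p,\Gamma,T)$ is
  $(p,p,\Gamma,\hat T[\Gamma^*]\hat T)$.
\end{itemize}
Let $I_0$ be the closure under products of the summaries
$(p,p,\emptyset,[\varepsilon])$ and of the summaries $(p,p',\{e\},[e])$ for
transitions of $A$ from $p$ to $p'$ under $e$. Let $I_{d+1}$ be the closure
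under products of the elements of $I_d$ and their iterations.

The first lemma shows that no tame language can avoid the behaviour recorded
in a summary. The second shows that every path of $A$ has a summary that is
realized by a short monomial.

\begin{lemma}\label{lem:sound}
Let $(p,p',\Gamma,T)\in I_d$ and $s\ge1$. There is a word $w$ with
$\al(w)=\Gamma$ that leads from $p$ to $p'$ in $A$ and satisfies
$T\subseteq[\{w'\mid w\sqsubseteq_sw'\}]$.
\end{lemma}
\begin{proof}
For the generators of $I_0$, take $\varepsilon$ or $e$. For a product,
concatenate the two words. For an iteration, let $w$ be the word for
$(p,p,\Gamma,T)$ and choose $N\ge s$ with $T^N=\hat T$. We claim that $w^N$
works. Each pair of $T^N[\Gamma^*]T^N$ is connected in $B$ by a word
$w_1\cdots w_N\,y\,w_{N+1}\cdots w_{2N}$ with $y\in\Gamma^*$ and
$w\sqsubseteq_sw_i$ for all $i$. Replacing the last factor $w^s$ of $w^N$ by
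$w^s(yw^{N-s})w^s$ shows that $w^N\sqsubseteq_sw^Nyw^N$. The claim follows by
compatibility with concatenation.
\end{proof}

Let $\mu=2^{|B|^2}$ be the number of relations, and put $c=7|A|^2\mu^3$.

\begin{lemma}\label{lem:compl}
Suppose that $w$ leads from $p$ to $p'$ in $A$ and $|\al(w)|\le d$. Then $w$
lies in a monomial $P$ of length at most $c^d$ such that
$(p,p',\al(w),[P])\in I_d$.
\end{lemma}
\begin{proof}
We use induction on $d$. For $d=0$, take the empty product. For $d>0$, we may
assume that $\Gamma=\al(w)$ has exactly $d$ letters. Fix a path for $w$ from
$p$ to $p'$.

Repeatedly cut off the shortest prefix containing all letters of $\Gamma$.
This splits $w$ into \emph{blocks} and a remainder with fewer than $d$
distinct letters. A block without its last letter also has fewer than $d$
distinct letters. By induction, each block and the remainder lie in monomials
of length at most $2c^{d-1}$ whose summaries, taken along the fixed path,
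belong to $I_{d-1}$.

Divide the blocks into consecutive \emph{groups} of $N=|A|\mu^2$ blocks,
leaving fewer than $N$ at the end. Consider one group, with monomials
$P_1,\ldots,P_N$ and states $r_0,\ldots,r_N$ at the block boundaries. Two of
the $N+1$ triples
\[
  (r_i,\ [P_1\cdots P_i],\ [P_{i+1}\cdots P_N]),\qquad 0\le i\le N,
\]
are equal, say those for $i<j$. We call $H=P_1\cdots P_i$ the \emph{head} of
the group and $E=P_{j+1}\cdots P_N$ its \emph{end}. Its \emph{type} is
$(r,T)$, where $r=r_i=r_j$ and $T=[P_{i+1}\cdots P_j]$. Then
\[
  [H]T=[H],\qquad T[E]=[E],\qquad (r,r,\Gamma,T)\in I_{d-1}.
\]

Let the first group have head $H$ and type $(r,T)$. Let $E'$ be the end of the
last group of the same type, which may be the first group itself. The part of
$w$ formed by these two groups and everything between them lies in
$H\Gamma^*E'$, and
\[
  [H\Gamma^*E']=[H]\;\hat T[\Gamma^*]\hat T\;[E'].
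\]
On the fixed path, $H$ ends in $r$ and $E'$ starts in $r$. So the summary of
$H\Gamma^*E'$ is a product of summaries of blocks and of the iteration of
$(r,r,\Gamma,T)$. It therefore belongs to $I_d$.

Repeat this step on the remaining groups. No type is used twice, so there are
at most $|A|\mu$ steps. Concatenate the resulting monomials with those of the
leftover blocks and the remainder. We obtain a monomial $P$ containing $w$,
with $(p,p',\Gamma,[P])\in I_d$ and length at most
\[
 |A|\mu\,(4Nc^{d-1}+1)+2Nc^{d-1}\le7|A|\mu Nc^{d-1}=c^d.\qedhere
\]
\end{proof}

\subsection{The automaton}

Put $D=2^{|B|}c^k$. The automaton $C_{A,B}$ guesses a monomial of length at
most $D$ and records which states $B$ can reach on it. Its states are the
triples $(l,S,\Lambda)$, where $0\le l\le D$, $S$ is a set of states of $B$,
and $\Lambda\subseteq\Sigma$, together with the standard components of all
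languages $\All(\Gamma)$. The triples are non-accepting, and the initial state
is $(0,\{q_0\},\emptyset)$. A triple $(l,S,\Lambda)$ has
\begin{itemize}
\item a loop under each letter of $\Lambda$;
\item if $l<D$, a transition to $(l+1,S[e],\emptyset)$ under each letter $e$,
  and an $\varepsilon$-move to $(l+1,S[\Gamma^*],\Gamma)$ for each
  $\Gamma\subseteq\Sigma$;
\item an $\varepsilon$-move into the component of $\All(\Gamma)$, provided
  that no state of $S$ accepts a word of $\All(\Gamma)$ in $B$.
\end{itemize}
We remove the $\varepsilon$-moves by giving each state the letter transitions
of all states it reaches by such moves. This adds no states and merges no
components, so $C_{A,B}$ is an ALBA. It has at most
\[
 (D+1)2^{|B|+k}+(k+1)2^k=2^{O(k(|B|^2+\log|A|))}
\]
states and can be built in time polynomial in this bound. Its language is the
union of those sets $P\cdot\All(\Gamma)$, with $P$ a monomial of length at
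most $D$, that are disjoint from $L(B)$.

An \emph{obstruction} is a pair of summaries $(p_0,p,\Gamma_0,T_0)$ and
$(p,p,\Gamma,T)$ in $I_k$, with $p$ accepting and $\Gamma\ne\emptyset$, such
that the set $S=\{q_0\}T_0$ satisfies $ST=S$ and contains a state accepting
some word of $\All(\Gamma)$.

\begin{theorem}\label{thm:sep}
The following statements are equivalent.
\begin{enumerate}
\item[(a)] The language of some ALBA separates $A$ from $B$.
\item[(b)] Some tame language separates $A$ from $B$.
\item[(c)] There is no obstruction.
\item[(d)] $L(C_{A,B})$ separates $A$ from $B$.
\end{enumerate}
\end{theorem}
\begin{proof}
Clearly (d) implies (a), and (a) implies (b) by Lemma~\ref{lem:tame}.

(b)$\Rightarrow$(c). Let $L$ be a tame separator, with $s$ as in~(T1). Suppose
that there is an obstruction, in which $q\in S$ accepts $z\in\All(\Gamma)$.
Let $u$ and $x$ be the words that Lemma~\ref{lem:sound} gives for its two
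summaries. Then $ux^\omega\in L(A)\subseteq L$ and $\al(x)=\Gamma$. By~(T2),
$ux^Nz\in L$ for some $N$. Since $q\in S=\{q_0\}T_0T^N$, some word $w'$ with
$ux^N\sqsubseteq_sw'$ leads from $q_0$ to $q$ in $B$. Now $w'z\in L(B)$, while
$w'z\in L$ by~(T1). This is a contradiction.

(c)$\Rightarrow$(d). We have to show that $C_{A,B}$ accepts each $w\in L(A)$.
Let $\Gamma=\Inf(w)$. Write $w=x_0x_1x_2\cdots$ so that an accepting run is in
the same accepting state $p$ after each $x_i$, and $\al(x_i)=\Gamma$ for
$i\ge1$. Lemma~\ref{lem:compl} gives monomials $P_i\ni x_i$ of length at most
$c^k$ with summaries in $I_k$. Put $S_i=\{q_0\}[P_0\cdots P_i]$. Then
$S_i=S_j$ for some $i<j\le2^{|B|}$. The summaries of $P_0\cdots P_i$ and
$P_{i+1}\cdots P_j$ do not form an obstruction, so no state of $S_i$ accepts a
word of $\All(\Gamma)$. The monomial $P_0\cdots P_i$ has length at most $D$.
Hence $w\in P_0\cdots P_i\cdot\All(\Gamma)\subseteq L(C_{A,B})$.
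\end{proof}

\begin{corollary}\label{cor:ltl}
Let $\varphi$ and $\eta$ be LTL formulae with $n$ subformulae in total. If
some ALBA agrees with $\varphi$ under $\eta$, then such an ALBA with
$2^{2^{O(n)}}$ states can be constructed in time $2^{2^{O(n)}}$.
\end{corollary}
\begin{proof}
Apply Theorem~\ref{thm:sep} to automata for $\varphi\wedge\eta$ and
$\neg\varphi\wedge\eta$. Here $|A|$, $|B|$ and $k$ are all $2^{O(n)}$.
\end{proof}

\subsection{Optimality}

We use four letters $0,1,\dm,\#$, encoded by two propositions. Fix $n\ge1$ and
let $\ell=n+2$.

A \emph{cell} is a word $\dm ab$ with \emph{address} $a\in\{0,1\}^n$, least
significant bit first, and \emph{value} $b\in\{0,1\}$. A \emph{track} is a
nonempty sequence of cells whose addresses increase by one modulo $2^n$. A
\emph{segment} is a word $\#\,t\,\dm\,t'$, where $t$ and $t'$ are tracks. It
contains the factor $\dm\dm$ exactly once. Its \emph{key} is the first address
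of $t'$. The segment \emph{fits} an address $a$ if all cells with address $a$
have value $1$ in $t$ and value $0$ in $t'$. Let $K_n$ be the set of infinite
sequences of segments in which each segment fits the key of the next one, and
let $L_n$ be the complement of $K_n$.

\begin{lemma}\label{lem:formula}
$L_n$ is defined by an LTL formula with $O(n)$ subformulae and length
$O(n^2)$.
\end{lemma}
\begin{proof}
We compare addresses bit by bit, as in~\cite{KV05}. Put
\begin{align*}
\cell&=\dm\wedge\textstyle\bigwedge_{i=1}^{n+1}\X^i(0\vee1)\wedge
   \X^\ell(\dm\vee\#), &\gap&=\dm\wedge\X\dm,\\
\key_i&=\neg\#\U\big(\#\wedge(\neg\gap\U(\gap\wedge\X^{i+1}1))\big),
   &\flip_i&=\neg(\X^i1\Leftrightarrow\X^{\ell+i}1).
\end{align*}
Then $K_n$ is defined by $\#\wedge\G\F\#\wedge\G\kappa$, where $\kappa$ is the
conjunction of
\begin{gather*}
\#\Rightarrow\X(\cell\wedge(\neg\#\U\gap)),\qquad
\dm\Rightarrow(\cell\vee\X\cell),\qquad
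\gap\Rightarrow\X(\neg\gap\U\#),\\
(\cell\wedge\X^\ell\cell)\Rightarrow\Big(\flip_1\wedge
  \textstyle\bigwedge_{i=1}^{n-1}
  \big(\flip_{i+1}\Leftrightarrow(\flip_i\wedge\X^i1)\big)\Big),\\
\Big(\cell\wedge\textstyle\bigwedge_{i=1}^n(\X^i1\Leftrightarrow\key_i)\Big)
  \Rightarrow\big(\X^{n+1}1\Leftrightarrow(\neg\#\U\gap)\big).
\end{gather*}
The first line describes the layout of cells in a segment, the second the
increments, and the third the fitting condition. Powers of $\X$ applied to the
same formula share their subformulae, which gives the stated bounds.
\end{proof}

\begin{lemma}\label{lem:isalba}
$L_n$ is accepted by an ALBA.
\end{lemma}
\begin{proof}
By Theorem~\ref{thm:sep}, applied to automata for $L_n$ and $K_n$, it suffices
to show that $L_n$ is tame. A \emph{window} is a factor $\#w\#w'\#$ with no
$\#$ in $ww'$. It is \emph{correct} if $\#w$ and $\#w'$ are segments and the
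first fits the key of the second. A word is in $K_n$ iff it starts with $\#$,
contains $\#$ infinitely often, and has only correct windows.

For~(T2), let $ux^\omega\in L_n$. If $\#\notin\al(x)$, then
$u\All(\al(x))\subseteq L_n$. Otherwise some prefix $ux^N$ has a wrong first
letter or an incorrect window, and all its extensions are in $L_n$.

For~(T1), let $s=(2^n+2)\ell$. Assume that $ux^syx^sv\in K_n$, with $x$
nonempty and $y\in\al(x)^*$. We show that $ux^sv\in K_n$.

If $\#\in\al(x)$, then no window contains all of $x^s$. So each window of
$ux^sv$ lies within $ux^s$ or within $x^sv$, and it is correct. The other two
conditions are clearly preserved.

If $\#\notin\al(x)$, then $x^syx^s$ lies inside one segment $\#t\dm t'$. As
$\dm\dm$ occurs there only once, it does not occur in $x^s$. So each of the
two copies of $x^s$ lies within $t\dm$ or within $t'$. By the choice of $s$,
the word $x^s$ contains a complete cell with each address, in particular with
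the key of the next segment. This cell cannot occur in both $t$ and $t'$,
because its value would be both $1$ and $0$. Hence its occurrences in the two
copies lie in the same track. We obtain $ux^sv$ by deleting everything from
the first occurrence up to, but not including, the second. What remains is a
track with the same first address and no new cells. Thus $ux^sv\in K_n$.
\end{proof}

\begin{theorem}\label{thm:low}
For each $n\ge1$ there is an LTL formula over two propositions, with $O(n)$
subformulae and length $O(n^2)$, that is equivalent to an ALBA but to no ALBA
with fewer than $\binom{2^n}{2^{n-1}}$ states.
\end{theorem}
\begin{proof}
By Lemmas~\ref{lem:formula} and~\ref{lem:isalba}, it remains to rule out an
ALBA $C$ for $L_n$ with $s<\binom{2^n}{2^{n-1}}$ states. We will splice
several runs of $C$ to show that it accepts a word of $K_n$.

Let $\mathcal F$ be the family of maps $\sigma\colon\{0,1\}^n\to\{0,1\}$ that
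take the value $1$ exactly $2^{n-1}$ times. Let $t_\sigma$ be the track with
addresses $0,\ldots,2^n-1$ and values given by $\sigma$. The word
$(\#t_\sigma^{s+1})^\omega$ has no factor $\dm\dm$, so it lies in $L_n$. Fix an
accepting run $\pi_\sigma$ over it. Apply Lemma~\ref{lem:run}(1) to the last
$s$ copies of $t_\sigma$ in the $j$-th period. This gives a state
$q_{\sigma,j}$ that absorbs $\{0,1,\dm\}$ and is visited between two
consecutive copies of $t_\sigma$ in that period. We say that $\sigma$
\emph{uses} the states $q_{\sigma,1},q_{\sigma,2},\ldots$

As long as some state is used by exactly one member of $\mathcal F$, delete
that member. Each state causes at most one deletion. So $\mathcal F$ remains
nonempty, and in the end every used state is used by at least two members.

Choose $\sigma_0\in\mathcal F$ and put $p_1=q_{\sigma_0,1}$. Given a state
$p_i$ used by $\sigma_{i-1}$, choose $\sigma_i\ne\sigma_{i-1}$ in $\mathcal F$
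that also uses $p_i$. If $p_i$ is in the final component of $\pi_{\sigma_i}$,
stop. Otherwise let $j$ be the last index with $q_{\sigma_i,j}=p_i$, and put
$p_{i+1}=q_{\sigma_i,j+1}$. In that case $\{p_i\}$ is a non-terminal
component, and $p_{i+1}$ lies in a strictly later one. So the process stops at
some $p_r$. By Lemma~\ref{lem:run}(2), $p_r$ accepts every word in which all
four letters occur infinitely often.

By construction, there are exponents $g_i,h_i\ge1$ such that
$\#t_{\sigma_0}^{g_1}$ leads from the initial state to $p_1$, and
$t_{\sigma_i}^{h_i}\#t_{\sigma_i}^{g_{i+1}}$ leads from $p_i$ to $p_{i+1}$ for
$1\le i<r$. Extend $(\sigma_i)$ to an infinite sequence in $\mathcal F$ whose
neighbouring terms differ, and set all remaining exponents to $1$. All members
of $\mathcal F$ have the same number of ones, so for each $i\ge1$ there is an
address $a_i$ with $\sigma_{i-1}(a_i)=1$ and $\sigma_i(a_i)=0$. Let $a_0$ be
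arbitrary, and let $y_i$ be the suffix of $t_{\sigma_i}$ that starts with the
cell of address $a_{i-1}$. Consider
\[
 w=\prod_{i\ge1}\#\;t_{\sigma_{i-1}}^{g_i}\;\dm\,y_i\;t_{\sigma_i}^{h_i}.
\]
Its $i$-th segment has key $a_{i-1}$ and fits $a_i$, so $w\in K_n$.

On the other hand, for $1\le i\le r$ the state $p_i$ accepts the suffix of $w$
that starts with the displayed factor $\dm y_i$. For $i=r$ this holds because
all four letters recur. For $i<r$ it follows from the claim for $i+1$, since
$p_i$ absorbs the letters of $\dm y_i$. Hence $C$ accepts $w$, a
contradiction.
\end{proof}

By Theorem~\ref{thm:lio}, every LIO formula for $L_n$ has at least $2^n-O(n)$
temporal subformulae. So full LTL is exponentially more succinct than LIO on
properties that LIO can express.

\section{Deciding translatability}\label{sec:cpl}

The \emph{translatability problem} asks, given LTL formulae $\varphi$ and
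$\eta$, whether some ALBA agrees with $\varphi$ under $\eta$. For the lower
bound we first encode quantified Boolean formulae by languages of finite
words, following the idea of~\cite{PZ18}.

Let $\Phi_0$ be a conjunction of $r$ clauses over variables
$\xi_1,\ldots,\xi_h$, with $h\ge1$, that includes all the clauses
$\xi_i\vee\neg\xi_i$. Let $\Phi_i=\forall\xi_i\,\Phi_{i-1}$ for odd $i$ and
$\Phi_i=\exists\xi_i\,\Phi_{i-1}$ for even $i$. The literal $\xi_i$ has
\emph{sign} $1$, and $\neg\xi_i$ has sign $0$.

The alphabet $\Delta_i$ consists of separators $\#_1,\ldots,\#_i$ and of the
pairs $(j,\lambda)$ such that the literal $\lambda$ occurs in clause $j$. Let
$Y_0=Z_0$ be the set of all words $(1,\lambda_1)\cdots(r,\lambda_r)$ over
$\Delta_0$. For $i\ge1$, let $Y_i=Y_{i-1}(\#_iY_{i-1})^*$, and let $Y_i^\beta$
be the set of words of $Y_i$ in which all $\xi_i$-literals have sign $\beta$.
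Define
\[
Z_i=\begin{cases}
 Y_i^0\;\#_i\#_i\;Z_{i-1}(\#_iZ_{i-1})^*\;\#_i\#_i\;Y_i^1
   &\text{if $i$ is odd,}\\[2pt]
 (Y_i^0\cup Y_i^1)\;\#_i\#_i\;Z_{i-1}(\#_iZ_{i-1})^*
   &\text{if $i$ is even.}
\end{cases}
\]
The factors $\#_i\#_i$ divide a word of $Z_i$ into a \emph{left} part, a
\emph{middle} part and, for odd $i$, a \emph{right} part. Below, $\nu$ is a
valuation of $\xi_{i+1},\ldots,\xi_h$. A word \emph{respects} $\nu$ if all its
literals over these variables are true under $\nu$.

\begin{lemma}\label{lem:true}
Let $s\ge1$. If $\nu$ satisfies $\Phi_i$, then there are $w\in Y_i$ respecting
$\nu$ and $w'\in Z_i$ such that $w\sqsubseteq_sw'$.
\end{lemma}
\begin{proof}
For $i=0$, pick a true literal in each clause and let $w'=w$. For $i>0$, write
$\#$ for $\#_i$. If $i$ is even, take $u\sqsubseteq_su'$ from the induction
hypothesis for a satisfying value of $\xi_i$. Inserting $y=\#$ gives
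\[
 (u\#)^su\ \sqsubseteq_s\ (u\#)^{s-1}u\;\#\#\;(u'\#)^su'\in Z_i.
\]
If $i$ is odd, take $u\sqsubseteq_su'$ for $\xi_i=0$ and $v\sqsubseteq_sv'$
for $\xi_i=1$. Then
\[
 (u\#)^s(v\#)^sv\ \sqsubseteq_s\
 (u\#)^{s-1}u\;\#\#\;(u'\#)^s(v'\#)^{s-1}v'\;\#\#\;(v\#)^sv\in Z_i.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:false}
If $\nu$ falsifies $\Phi_i$, then each $w\in Y_i$ respecting $\nu$ lies in a
monomial over $\Delta_i$ that has length at most $8i$ and is disjoint from
$Z_i$.
\end{lemma}
\begin{proof}
For $i=0$ there is no such $w$. Let $i>0$. A \emph{piece} of a word is a
maximal nonempty factor without $\#_i$. Let $w_1,\ldots,w_t\in Y_{i-1}$ be the
pieces of $w$. Each of them contains a $\xi_i$-literal.

We choose a sign $\beta$ such that $\nu$ extended by $\xi_i=\beta$ falsifies
$\Phi_{i-1}$. For even $i$ both signs qualify, and we take one that occurs on
a $\xi_i$-literal of $w_1$. For odd $i$ we assume $\beta=0$; the case
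$\beta=1$ is the same argument with left and right exchanged. Let $j\ge0$ be
maximal such that all $\xi_i$-literals in $w_1,\ldots,w_j$ have sign $\beta$.

Suppose that $j=0$. Then $w_1$ contains a $\xi_i$-literal of sign $1$ if $i$
is odd, and $\xi_i$-literals of both signs if $i$ is even. The first piece of
a word of $Z_i$ never does. So a monomial
$\Delta_{i-1}^*e\Delta_i^*$ or $\Delta_{i-1}^*e\Delta_{i-1}^*e'\Delta_i^*$
that displays these letters is as required.

Suppose that $j>0$. By induction, $w_j$ lies in a monomial $P$ over
$\Delta_{i-1}$ that is disjoint from $Z_{i-1}$. By replacing at most one
factor $\Gamma^*$ with $\Gamma^*e\Gamma^*$, where $e\in\Gamma$, we ensure that
every word of $P$ contains a $\xi_i$-literal of sign $\beta$. Now $P$ has
length at most $8i-6$. If a piece of a word of $Z_i$ belongs to $P$, it cannot
lie in the middle or the right part. So it lies in the left part, and this
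part belongs to $Y_i^\beta$.

Let $P'=P$ if $j=1$, and $P'=\Delta_i^*\#_iP$ otherwise. If $j=t$, then
$w\in P'$. This monomial avoids $Z_i$, because the last piece of a word of
$Z_i$ is not in the left part. If $j<t$, then
$w\in P'\#_i\Delta_{i-1}^*e\Delta_i^*$ for a letter $e$ carrying the
$\xi_i$-literal of sign $1-\beta$. This monomial also avoids $Z_i$, because a
piece that follows a piece of the left part after a single $\#_i$ is again in
the left part.
\end{proof}

\begin{theorem}\label{thm:cpl}
The translatability problem, with no bound on the number of atomic
propositions, is $\EXPSPACE$-complete.
\end{theorem}
\begin{proof}
\emph{Upper bound.} Build automata $A$ and $B$ for $\varphi\wedge\eta$ and
$\neg\varphi\wedge\eta$. By Theorem~\ref{thm:sep}, it suffices to search for
an obstruction. A summary can be stored, multiplied and iterated in space
polynomial in $|A|$, $|B|$ and $k$. A nondeterministic procedure generates any
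element of $I_d$ by keeping a running product. For $d>0$, it obtains each
factor by a recursive call for $I_{d-1}$, optionally followed by an iteration.
The recursion depth is at most $k+1$. The remaining conditions on an
obstruction can be checked in polynomial time, the last one by an emptiness
test. The search thus takes exponential space in the length of the input, and
Savitch's theorem makes it deterministic.

\emph{Lower bound.} $\EXPSPACE$ equals alternating exponential
time~\cite{CKS81}. Fix an alternating machine running in exponential time. The
Cook--Levin construction turns an input into an exponentially large formula
$\Phi_h$ that is true iff the input is accepted. Dummy variables and
tautological clauses give it the form above. The binary numbers $h$ and $r$
are computable in polynomial time. Whether a given literal occurs in a given
clause is decidable in polynomial time from their binary indices.

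We first describe a finite automaton $\mathcal N$ for $Z_h$. The language
$Z_0$ is accepted by a chain with states $0,\ldots,r$. Each $Y_i^\beta$ is
accepted by such a chain without the forbidden literal and with edges from $r$
to $0$ under $\#_1,\ldots,\#_i$. The automaton for $Z_i$ contains one copy of
the automaton for $Z_{i-1}$, with new $\#_i$-edges from its final state to its
initial states. It also has two new chains, and at most two new states for
reading $\#_i\#_i$. Its initial states are created at level $i$, and its final
state at level $i$ or $i-1$. A state of $\mathcal N$ is thus named by a level,
a tag of constant size and a position. The transitions, initial states and
final state can be recognized from these names in polynomial time.

Let $\Delta=\Delta_h$. Let $\Theta$ consist of the transitions of $\mathcal N$
and a symbol $*$, and let $\bot$ be a further symbol. Consider words
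\[
 \theta_1e_1\cdots\theta_te_t\,\bot^\omega,\qquad
 t\ge1,\quad\theta_j\in\Theta^+,\quad e_j\in\Delta .
\]
Let $\varphi_1$ define the words of this form with $e_1\cdots e_t\in Y_h$. Let
$\varphi_2$ define those in which each $\theta_j$ contains $**$, its first
occurrence is followed by a transition $\tau_j$ labelled $e_j$, and
$\tau_1\cdots\tau_t$ is an accepting path of $\mathcal N$.

Both formulae can be written in polynomial time. Encode a symbol by its kind,
the binary names of its constituents, and the gate values of a polynomial-size
circuit that checks its validity. For a transition, the circuit also tests
whether the source is initial and whether the target is final. These tests are
then propositional formulae of polynomial length. Let $\delta$ say that the
current symbol is in $\Delta$, and let $\gamma={*}\wedge\X{*}$. At the start
of $\theta_j$, the formula $\neg\delta\U\gamma$ says that $\theta_j$ contains
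$**$. At the same position, bit $a$ of $e_j$ and bit $a$ of $\tau_j$ are given
by
\[
 \neg\delta\U(\delta\wedge a)\qquad\text{and}\qquad
 \neg\gamma\U(\gamma\wedge\X\X a),
\]
and $\neg\delta\U(\delta\wedge\X\psi)$ evaluates $\psi$ just after $e_j$.
Membership in $Y_h$ and being an accepting path are conditions on the first
symbol, the last symbol and neighbouring symbols. Apart from the tests above,
they involve only equality and successor of binary numbers, and these have
formulae of polynomial length.

Words of $Z_h$ contain $\#_h\#_h$ and words of $Y_h$ do not, so $\varphi_1$
and $\varphi_2$ have no common model. Put $\varphi=\varphi_1$ and
$\eta=\varphi_1\vee\varphi_2$. An automaton agrees with $\varphi$ under $\eta$
iff it accepts all models of $\varphi_1$ and no model of $\varphi_2$.

Suppose that $\Phi_h$ is false. By Lemma~\ref{lem:false}, a finite union of
monomials contains $Y_h$ and avoids $Z_h$. This union is accepted by a finite
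automaton whose components are singletons. Add loops under $\Theta$ to all its
states, and let its final states move under $\bot$ to a new state with a
$\bot$-loop. With this state as the only accepting one, we get an ALBA that
agrees with $\varphi$ under $\eta$.

Suppose that $\Phi_h$ is true, and let $C$ be an ALBA accepting all models of
$\varphi_1$. Take $s$ from~(T1) for $L(C)$, and take $w\in Y_h$ and
$w'\in Z_h$ with $w\sqsubseteq_sw'$ from Lemma~\ref{lem:true}. Let $\theta$ be
$*$ followed by a list of all transitions of $\mathcal N$, and let $f$ be the
morphism with $f(e)=\theta^se$. Then $C$ accepts $f(w)\bot^\omega$. Morphisms
preserve $\sqsubseteq_s$, so $C$ also accepts $f(w')\bot^\omega$. Let
$\tau_1\tau_2\cdots$ be an accepting path of $\mathcal N$ over $w'$. For each
$j$, replace the $j$-th factor $\theta^s$ of $f(w')$ by
$\theta^s{*}{*}\tau_j\theta^s$. The result satisfies $\varphi_2$, and $C$
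accepts it by~(T1). So no ALBA agrees with $\varphi$ under $\eta$.

As $\EXPSPACE$ is closed under complement, the proof is complete.
\end{proof}

Since ALBA and LIO define the same languages~\cite{BRS09}, it is also
$\EXPSPACE$-complete to decide whether $\varphi$ can be replaced by a LIO
formula under the assumption $\eta$.

\section{Conclusion}\label{sec:concl}

With unboundedly many propositions, translating a LIO formula with $m$
temporal subformulae into an ALBA costs $(1+o(1))\,m2^{m-1}$ states in the
worst case, the same as translating it into an unrestricted B\"uchi automaton.
The translation extends to all LTL formulae and assumptions for which an ALBA
exists, at the unavoidable price of a second exponential. The syntax of LIO
therefore guarantees not only that an ALBA exists, but also that a singly
exponential one does.

We leave two questions open. Our hardness proof uses many propositions, and we
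do not know the exact complexity of translatability when their number is
fixed. Further, when an LTL formula has an equivalent LIO formula, our results
place the worst-case number of subformulae of the latter between one and two
exponentials, and we do not know which is correct.

\begin{thebibliography}{99}

\bibitem{AL04} R.~Alur and S.~La~Torre (2004): \emph{Deterministic generators
and games for LTL fragments}. ACM Transactions on Computational Logic 5(1).

\bibitem{Arr21} E.~Arrighi, H.~Fernau, S.~Hoffmann, M.~Holzer, I.~Jecker,
M.~de~Oliveira~Oliveira and P.~Wolf (2021): \emph{On the complexity of
intersection non-emptiness for star-free language classes}. FSTTCS 2021.
arXiv:2110.01279.

\bibitem{BRS09} T.~Babiak, V.~\v{R}eh\'ak and J.~Strej\v{c}ek (2009):
\emph{Almost linear B\"uchi automata}. EXPRESS 2009, EPTCS 8, pp.~16--25.

\bibitem{BRS12} T.~Babiak, V.~\v{R}eh\'ak and J.~Strej\v{c}ek (2012):
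\emph{Almost linear B\"uchi automata}. Mathematical Structures in Computer
Science 22, pp.~203--235.

\bibitem{Boj08} M.~Boja\'nczyk (2008): \emph{The common fragment of ACTL and
LTL}. FoSSaCS 2008.

\bibitem{CKS81} A.~K.~Chandra, D.~C.~Kozen and L.~J.~Stockmeyer (1981):
\emph{Alternation}. Journal of the ACM 28(1).

\bibitem{DK11} V.~Diekert and M.~Kufleitner (2011): \emph{Fragments of
first-order logic over infinite words}. Theory of Computing Systems 48(3).
arXiv:0906.2995.

\bibitem{EKS18} J.~Esparza, J.~K\v{r}et\'insk\'y and S.~Sickert (2018):
\emph{One theorem to rule them all: a unified translation of LTL into
$\omega$-automata}. LICS 2018. arXiv:1805.00748.

\bibitem{KV05} O.~Kupferman and M.~Y.~Vardi (2005): \emph{From linear time to
branching time}. ACM Transactions on Computational Logic 6(2).

\bibitem{PPZ16} T.~Pierron, T.~Place and M.~Zeitoun (2016): \emph{Quantifier
alternation for infinite words}. FoSSaCS 2016.

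\bibitem{PW97} J.-\'E.~Pin and P.~Weil (1997): \emph{Polynomial closure and
unambiguous product}. Theory of Computing Systems 30(4).

\bibitem{PZ14} T.~Place and M.~Zeitoun (2014): \emph{Going higher in the
first-order quantifier alternation hierarchy on words}. ICALP 2014.

\bibitem{PZ18} T.~Place and M.~Zeitoun (2018): \emph{The complexity of
separation for levels in concatenation hierarchies}. FSTTCS 2018.

\bibitem{SC85} A.~P.~Sistla and E.~M.~Clarke (1985): \emph{The complexity of
propositional linear temporal logics}. Journal of the ACM 32(3).

\bibitem{VW94} M.~Y.~Vardi and P.~Wolper (1994): \emph{Reasoning about infinite
computations}. Information and Computation 115(1).

\end{thebibliography}

\end{document}
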